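# A sharp solvability threshold and a modified Newton method for randomly rotated complementarity problems over nonflat convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear complementarity problem over a closed convex cone $K\subset\mathbb R^n$, with a randomly rotated matrix $T$ and a Gaussian constant term. Neither monotonicity nor a $P_0$-property is assumed. The cone must be nonflat, meaning that the projection onto it is not close to a linear map. Every self-dual cone is nonflat. Let $d$ be the statistical dimension of $K$. Suppose that $T$ is invertible and that, for some $\lambda>0$, the resolvent $R=(I+T/\lambda)^{-1}$ is bounded, has trace $n-d$, and satisfies $\|R\|_F^2<\operatorname{tr}R$ with a margin proportional to $n$. Then, except with exponentially small probability, the problem has exactly one solution and all its continuous sublinear perturbations are solvable. A Newton method with a frozen matrix reaches any fixed relative preconditioned residual $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Conversely, for every $T$, if the criterion fails even up to small errors in rank, trace and norm, then the problem is solvable only with exponentially small probability. Explicit thresholds follow for positive semidefinite matrices with Gaussian noise.

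**Key–Words:** complementarity problem, convex cone, nonmonotone matrix, statistical dimension, phase transition, modified Newton method

## 1 Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$, and let $f:K\to\mathbb R^n$ be continuous. The complementarity problem asks for a pair $(x,y)$ with

$$x\in K,\qquad y=f(x)\in K^*,\qquad x^Ty=0. \tag{1}$$

The orthant gives the usual nonlinear complementarity problem. Second-order and semidefinite complementarity problems are other special cases [10].

Smoothing Newton methods for (1) are usually analyzed when $f$ is monotone or a $P_0$-function [17]. Liu, Dong and Tang [13] gave such a method for the orthant, using a smoothing function from second-order cone programming [11]. They tested it on random problems with linear part $A^TA+B$, where $B$ is unstructured. Such problems need not have the $P_0$-property (see Remark 15), yet all the reported runs succeeded. This raises two questions. Which property of the matrix decides whether a typical large problem can be solved? How does the answer depend on the cone?

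Several related results are known. Amelunxen, Lotz, McCoy and Tropp [4] showed that the statistical dimension locates the phase transition of random convex feasibility problems. Amelunxen and Bürgisser [3] described solutions of random conic programs through intrinsic volumes. For the orthant, Todd [21] bounded the expected number of pivots on sign-invariant problems, and Radons and Tonelli-Cueto [18] gave a deterministic degree criterion for solvability. Random linear complementarity problems on the orthant also describe ecological equilibria, and they are treated rigorously in the positive definite range in [2, 7]. Nonrigorous calculations predict a transition well outside that range [6].

We answer the two questions in the model

$$f(x)=Mx+q,\qquad M=O^TTO. \tag{2}$$

Here $T$ is a given real matrix, $O$ is a uniformly distributed orthogonal matrix, and $q$ is an independent standard Gaussian vector. Every orthogonally invariant random matrix is a mixture of matrices $M$ of this form.

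Let $\Pi$ be the projection onto $K$, let $g$ be a standard Gaussian vector, and put

$$\delta=\tfrac1n\,\mathbb E\|\Pi(g)\|^2,\qquad m=\mathbb E\,\Pi(g).$$

Thus $\delta n$ is the statistical dimension of $K$. For $\kappa>0$, we call $K$ *$\kappa$-nonflat* if $\|m\|^2\ge\kappa n$. Every self-dual cone is $\frac18$-nonflat and has $\delta=\frac12$. Some assumption of this kind is needed for a threshold, since for a subspace $K$ problem (1)–(2) is a square linear system.

For nonflat cones, the deciding property is that some resolvent $R=(I+T/\lambda)^{-1}$, $\lambda>0$, satisfies

$$\operatorname{tr}R=(1-\delta)n,\qquad \|R\|_F^2<\operatorname{tr}R. \tag{3}$$

Monotonicity of $T$ is equivalent to the matrix inequality $R^TR\preceq\frac12(R+R^T)$. The inequality in (3) retains only its trace. Our results are as follows.

- If $T$ is invertible, $R$ is bounded and (3) holds with a margin, then with high probability (1)–(2) has a unique solution. Moreover, (1) is solvable for every continuous $f$ with $f(x)=Mx+o(\|x\|)$ (Theorem 8).
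- If a slightly relaxed form of (3) fails for every $\lambda$, then with high probability (1)–(2) has no solution. This holds for every matrix $T$ (Theorem 9).
- On the solvable side, a Newton method with one matrix factorization reaches any fixed residual accuracy in a number of steps independent of $n$ (Theorem 13).

For example, let $K$ be self-dual and let $G$ have independent $N(0,1/n)$ entries. The threshold for $M=I+\sigma G$ is $\sigma=\sqrt2$, although monotonicity is lost at $\sigma=1/\sqrt2$. For $M=A^TA+\sigma G$, with $A$ an independent copy of $G$, the threshold is $\sigma=1/2$. To our knowledge, no such threshold was known for nonmonotone problems over second-order, semidefinite or general cones.

The main tool is an identity showing that the expected number of solutions is at most one, for every cone and every matrix. We use it to show that every solution is in generic position with respect to $T$. Both sides of the threshold follow from this fact.

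Section 2 treats the projection, and Section 3 reformulates the problem. Section 4 counts solutions. The threshold is proved in Section 5, and the method is analyzed in Section 6. Section 7 computes explicit thresholds, and Section 8 concludes.

We write $\hat v=v/\|v\|$, and $P_E$ is the orthogonal projection onto a subspace $E$. Matrix norms without a subscript are operator norms. We put $p=Oq$, which is standard Gaussian and independent of $O$.

A quantity is $o(1)$ *with overwhelming probability* (w.o.p.) if, for every $\varepsilon>0$, its modulus exceeds $\varepsilon$ with probability at most $e^{-cn}$ for $n\ge n_0$. The constants $c>0$ and $n_0$ may depend on $\varepsilon$ and on fixed parameters such as $\kappa$, but not on $K$ or $T$. We freely use concentration of Lipschitz functions on Gaussian space, spheres and rotation groups [16].

## 2 The projection onto a cone

The map $\Pi$ is $1$-Lipschitz and positively homogeneous, and it is the gradient of the convex function $\frac12\|\Pi(z)\|^2$. Its derivative $D(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq D(z)\preceq I$ and $D(z)z=\Pi(z)$.

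By Moreau's theorem, $z\mapsto(\Pi(z),\Pi(z)-z)$ is a bijection from $\mathbb R^n$ onto the set of orthogonal pairs in $K\times K^*$. For $0<\delta<1$ we define

$$w=\sqrt{\delta(1-\delta)},\qquad \rho(z)=\frac{\Pi(z)-\delta z}{w}. \tag{4}$$

This map is $1/w$-Lipschitz. For the orthant, $\rho(z)=|z|$.

**Lemma 1.** *Let $0<\delta<1$ and $\bar D=\mathbb E D(g)$.*

(i) *$\mathbb E\|\rho(g)\|^2=n$ and $\mathbb E\|\rho'(g)\|_F^2\le n$.*

(ii) *$\frac12\mathbb E\|\Pi(g)-\bar Dg\|^2\le\|m\|^2\le\mathbb E\|\Pi(g)-\bar Dg\|^2\le w^2n$.*

(iii) *If $K=K^*$, then $\delta=\frac12$ and $\|m\|^2\ge n/8$.*

**Proof:** Gaussian integration by parts gives $\mathbb E[\Pi(g)g^T]=\bar D$. Since $z^T\Pi(z)=\|\Pi(z)\|^2$, we have $\operatorname{tr}\bar D=\delta n$. Expanding the squares and using $D^2\preceq D$ proves (i).

The function $\varphi(z)=\Pi(z)-\bar Dz$ has Gaussian mean $m$ and no Hermite component of degree one. Therefore

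$$\mathbb E\|\varphi\|^2=\operatorname{tr}(\bar D-\bar D^2)\ \ge\ \mathbb E\|\varphi'\|_F^2\ \ge\ 2\big(\mathbb E\|\varphi\|^2-\|m\|^2\big).$$

This is the first inequality in (ii). The second is Jensen's inequality, and the third follows from $\operatorname{tr}\bar D^2\ge\delta^2n$.

If $K=K^*$, then $\Pi(z)-\Pi(-z)=z$. Hence $\bar D=I/2$ and $\mathbb E\|\varphi\|^2=n/4$, which proves (iii). □

By (ii), a cone is nonflat precisely when $\Pi$ is far from every linear map in mean square. A $\kappa$-nonflat cone has $0<\delta<1$ and $w^2\ge\kappa$. In particular, $\kappa\le\delta\le1-\kappa$.

**Lemma 2.** *Fix $\kappa>0$ and an integer $\ell$. Let $K$ be $\kappa$-nonflat, and let $\mathcal G$ be the span of $\ell$ independent standard Gaussian vectors. Then w.o.p., uniformly over $z,z',v$ in the unit ball of $\mathcal G$,*

$$\langle\rho(z),v\rangle=o(1),\qquad \|\rho(z)-\rho(z')\|\le\|z-z'\|+o(1).$$

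**Proof:** Let $\mathcal G$ be the range of an $n\times\ell$ matrix $\Gamma$ with independent $N(0,1/n)$ entries. Then $\Gamma^T\Gamma=I+o(1)$ w.o.p. By a finite net argument, it suffices to treat $z=\Gamma a$, $z'=\Gamma a'$ and $v=\Gamma a''$ with fixed bounded vectors $a,a',a''$.

Split $a''$ into a multiple of $a$ and a vector $a_\perp$ orthogonal to $a$. Concentration gives

$$\langle\rho(z),z\rangle=\big(\|\Pi(z)\|^2-\delta\|z\|^2\big)/w=o(1).$$

Also $\langle\rho(z),\Gamma a_\perp\rangle=o(1)$, because $\Gamma a_\perp$ is independent of $z$. This proves the first estimate.

Now let $a_s=a'+s(a-a')$. When $a_s\ne0$, write $a-a'=\tau a_s+a_\perp$ with $a_\perp\perp a_s$. Then

$$\tfrac{d}{ds}\rho(\Gamma a_s)=\tau\rho(\Gamma a_s)+\rho'(\Gamma a_s)\Gamma a_\perp .$$

By independence and Lemma 1(i), the mean square of this vector is at most $\tau^2\|a_s\|^2+\|a_\perp\|^2=\|a-a'\|^2$. Integrating over $s\in[0,1]$ gives $\mathbb E\|\rho(z)-\rho(z')\|\le\|a-a'\|$. Gaussian concentration completes the proof. □

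## 3 The reformulation of the problem

For $t>0$, put $x(z)=\Pi(z)/t$ and $y(z)=\Pi(z)-z$. The solutions of (1) correspond bijectively to the zeros of the normal map [20]

$$H(z)=f(x(z))-y(z). \tag{5}$$

Suppose that $R=(I+T/\lambda)^{-1}$ exists, and take $t=\delta\lambda/(1-\delta)$. Substituting $\Pi(z)=\delta z+w\rho(z)$ into (5), we obtain for the model (2)

$$\frac{(I+M/\lambda)^{-1}}{1-\delta}H(z)=\Phi(z)-O^Tb,\qquad \Phi(z)=z-O^TCO\rho(z), \tag{6}$$

where

$$C=\frac{R-(1-\delta)I}{w},\qquad b=-\frac{Rp}{1-\delta}.$$

For parameters $\theta,L>0$, the quantitative form of (3) is the following.

**Condition (A).** For some $\lambda>0$, the matrix $R=(I+T/\lambda)^{-1}$ exists and satisfies

$$\|R\|\le L,\qquad \operatorname{tr}R=(1-\delta)n,\qquad \|R\|_F^2\le\operatorname{tr}R-\theta n .$$

Under (A) we have $w^2\|C\|_F^2\le(w^2-\theta)n$. Since $\kappa\le w^2\le\frac14$ for a $\kappa$-nonflat cone, it follows that

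$$\operatorname{tr}C=0,\qquad \|C\|_F\le(1-2\theta)\sqrt n,\qquad \|C\|\le(L+1)/\sqrt\kappa. \tag{7}$$

A skew-symmetric $T$ has $\|R\|_F^2=\operatorname{tr}R$, so it never satisfies (A).

**Lemma 3.** *Let $n\ge3$, and let $T$ be invertible and not skew-symmetric. Almost surely, (1) with $f(x)=Mx$ has only the zero solution.*

**Proof:** A nonzero solution has $x\ne0$ and $y\ne0$. Then $O$ maps the orthonormal pair $(\hat x,\hat y)$ from the set

$$\mathcal A=\{(x,y)\in K\times K^*:\ \|x\|=\|y\|=1,\ x^Ty=0\}$$

into the set

$$\mathcal B=\{(\xi,T\xi/\|T\xi\|):\ \|\xi\|=1,\ \xi^TT\xi=0\}.$$

The set $\mathcal B$ is a Lipschitz image of a compact algebraic set of dimension at most $n-2$. So it is covered by $O(\eta^{2-n})$ balls of radius $\eta$, as $\eta\to0$ with $n$ fixed.

The same bound holds for $\mathcal A$. Take an $\eta$-separated family of $J$ pairs in $\mathcal A$, and form the points $z=\alpha x-\beta y$ with $\alpha,\beta\in[1,2]\cap\eta\mathbb Z$. The vectors $\alpha x$ and $\beta y$ are $1$-Lipschitz functions of $z$, so these points are $\eta/2$-separated. They lie in a bounded subset of $\mathbb R^n$. Hence $J\eta^{-2}=O(\eta^{-n})$.

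The image of a fixed orthonormal pair under $O$ is uniform on a manifold of dimension $2n-3$. The probability in question is therefore $O(\eta^{2(2-n)}\eta^{2n-3})=O(\eta)$. Let $\eta\to0$. □

Let $K_j$ be the polyhedral cone generated by the first $j$ terms of a dense sequence in $K$. The projections onto $K_j$ converge to $\Pi$ locally uniformly, and hence $\delta_j\to\delta$ and $m_j\to m$. Let $N(K)$ denote the number of solutions of (1)–(2).

**Lemma 4.** *For every $T$, almost surely $N(K)\le\liminf_jN(K_j)$.*

**Proof:** Fix $O$ and take $t=1$. The map $H-q$ is Lipschitz and does not depend on $q$. By the area formula, it sends the set where it is nondifferentiable or has a singular derivative to a null set. So for almost every $q$, the derivative of $H$ exists and is nonsingular at every zero.

Each zero is then isolated and has local degree $\pm1$. The normal maps of $K_j$ converge locally uniformly to $H$. Given finitely many zeros of $H$ and small disjoint balls around them, these maps therefore vanish in every ball for large $j$. □

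## 4 Counting the solutions

Let $K$ be polyhedral, and let $V_F$ be the linear span of a face $F$.

A *rule* assigns measurably, to some pairs $(E,p)$ with $E$ a subspace, a pair $(\xi,\omega)\in E\times E^\perp$. We require that $\xi\ne0$ if $E\neq\{0\}$, and that $\omega\ne0$ if $E\ne\mathbb R^n$. A face $F$ is *active* if the rule is defined at $(OV_F,p)$ and its value satisfies

$$O^T\xi\in\operatorname{ri}F,\qquad O^T\omega\in K^* .$$

The *basic rule* returns the solution $(\xi,\omega)\in E\times E^\perp$ of $\omega=T\xi+p$, when this solution is unique and meets the requirements above. Fix $E$. If the compression of $T$ to $E$ is singular, then almost surely there is no solution. If it is nonsingular, then almost surely the rule is defined, because $P_Ep$ and $P_{E^\perp}p$ are independent Gaussian vectors.

If $(x,y)$ solves (1) and $x\in\operatorname{ri}F$, then $y\perp F$. So the solutions of (1)–(2) correspond almost surely to the active faces of the basic rule, with $(\xi,\omega)=(Ox,Oy)$.

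The following *planted experiment* constructs a rotation from a solution.

1. Draw independent standard Gaussian vectors $p$ and $g$. Put $x=\Pi(g)$ and $y=\Pi(g)-g$. Let $F$ be the face with $x\in\operatorname{ri}F$, and let $k=\dim F$.
2. Draw a uniform $k$-dimensional subspace $E$, and let $(\xi,\omega)$ be the value of the rule at $(E,p)$.
3. Draw $O$ uniformly among the orthogonal matrices with $OV_F=E$, $O\hat x=\hat\xi$ and $O\hat y=\hat\omega$. A condition involving a zero vector is omitted.

We denote expectation in this experiment by $\mathbb E^\sharp$. Outcomes for which the rule is undefined contribute zero.

Planting is a standard device for random constraint satisfaction problems [1]. The face decomposition used below is the one underlying conic intrinsic volumes [3, 15]. For the orthant, the next identity reduces to counting sign changes, as in [21].

**Lemma 5.** *For every polyhedral cone, every rule and every measurable $h\ge0$,*

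$$\mathbb E\sum_{F\text{ active}}h(O,p,\xi,\omega)=\mathbb E^\sharp h(O,p,\xi,\omega).$$

**Proof:** Fix a face $F$. The subspace $E=OV_F$ is uniform and independent of $p$. Condition on $(E,p)$, which determines $(\xi,\omega)$.

The vectors $O^T\hat\xi$ and $O^T\hat\omega$ are then independent and uniform on the unit spheres of $V_F$ and $V_F^\perp$. So they have the joint law of the directions of $P_{V_F}g$ and $-P_{V_F^\perp}g$. Given these two vectors, $O$ is uniform subject to the conditions in step 3.

Under this identification, $F$ is active exactly when $P_{V_F}g\in\operatorname{ri}F$ and $-P_{V_F^\perp}g\in K^*$. By Moreau's theorem, this is the event $\Pi(g)\in\operatorname{ri}F$, and on it the two vectors are $x$ and $y$. These events partition $\mathbb R^n$. Summing over $F$ proves the lemma. □

**Lemma 6.** *For every closed convex cone $K$ and every matrix $T$, we have $\mathbb EN(K)\le1$.*

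**Proof:** For polyhedral cones, apply Lemma 5 to the basic rule with $h=1$. The general case follows from Lemma 4 and Fatou's lemma. □

For orthogonal nonzero vectors $\xi$ and $\omega$, define the unit vector

$$u=\sqrt{1-\delta}\,\hat\xi+\sqrt\delta\,\hat\omega. \tag{8}$$

Although a solution depends on $T$ in a complicated way, the next lemma shows that $u$ behaves like an independent random direction.

**Lemma 7.** *Fix $\kappa,\varepsilon>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $K$ be polyhedral and $\kappa$-nonflat, and take any rule. Let $X=X(p)$ be a symmetric matrix with $\|X\|\le1$. Then, with probability at least $1-e^{-cn}$, every active face has $\xi\ne0$, $\omega\ne0$ and*

$$\big|u^TXu-\tfrac1n\operatorname{tr}X\big|\le\varepsilon .$$

**Proof:** Put $X_0=X-\frac1n(\operatorname{tr}X)I$ and $v=\hat m$. Consider the event

$$\mathcal N=\{|(Ov)^TX_0(Ov)|\le\kappa\varepsilon\}.$$

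In the original model, $Ov$ is uniform on the sphere and independent of $p$. So the complement of $\mathcal N$ has exponentially small probability. By Lemma 5, it remains to show that, in the planted experiment, it is exponentially unlikely that $\mathcal N$ holds while the conclusion fails.

In that experiment, Gaussian concentration gives w.o.p.

$$\frac{\|x\|^2}{n}=\delta+o(1),\qquad \frac{\|y\|^2}{n}=1-\delta+o(1),$$

$$\frac{v^Tx}{\sqrt n}=\frac{\|m\|}{\sqrt n}+o(1),\qquad \frac{v^Ty}{\sqrt n}=\frac{\|m\|}{\sqrt n}+o(1).$$

Given $F$, the variables $\|x\|^2$ and $\|y\|^2$ are chi-square with $k$ and $n-k$ degrees of freedom. Hence $k$ and $n-k$ are both at least $\kappa n/4$ w.o.p. In particular, $\xi$ and $\omega$ are nonzero.

Write

$$v=\alpha\hat x+\beta\hat y+v_1+v_2,\qquad v_1\in V_F\cap x^\perp,\quad v_2\in V_F^\perp\cap y^\perp ,$$

and put $\gamma=\|m\|/(w\sqrt n)$. Then $4\kappa\le\gamma^2\le1$. The estimates above give $\alpha=\gamma\sqrt{1-\delta}+o(1)$ and $\beta=\gamma\sqrt\delta+o(1)$. Thus

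$$Ov=\gamma u+Ov_1+Ov_2+o(1).$$

Given $(p,g,E)$, the vectors $Ov_1$ and $Ov_2$ are independent and uniform on spheres in $E\cap\xi^\perp$ and $E^\perp\cap\omega^\perp$. Concentration on these spheres gives w.o.p.

$$(Ov)^TX_0(Ov)=\gamma^2u^TX_0u+\|v_1\|^2\frac{\operatorname{tr}(P_EX_0)}{k}+\|v_2\|^2\frac{\operatorname{tr}(P_{E^\perp}X_0)}{n-k}+o(1).$$

Given $p$ and $g$, the subspace $E$ is uniform. Since $\operatorname{tr}X_0=0$, both trace quotients are $o(1)$ w.o.p. On $\mathcal N$ we conclude that $|u^TX_0u|\le\varepsilon/4+o(1)$. □

## 5 The solvability threshold

We begin with the solvable side. The homotopy in the proof is the conic version of the one in [18].

**Theorem 8.** *For all $\kappa,\theta,L>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $K$ be a $\kappa$-nonflat closed convex cone, and let $T$ be invertible and satisfy* (A). *Then, with probability at least $1-e^{-cn}$:*

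(i) *problem (1) is solvable for every continuous $f$ with $\|f(x)-Mx\|=o(\|x\|)$ as $\|x\|\to\infty$;*

(ii) *problem (1)–(2) has exactly one solution.*

**Proof:** By Lemma 3, almost surely the positively homogeneous map $\Phi$ in (6) vanishes only at $0$. So its degree is defined. We show that the degree is $1$ with probability at least $1-e^{-cn}$.

*Reduction to a generic polyhedral problem.* For a fixed subspace $E$ and almost every matrix $C'$, the matrix $C'(P_E-\delta_jI)$ has simple eigenvalues. By Fubini's theorem, we can choose $C_j\to C$ such that $C_j$ has simple eigenvalues, and so does $C_j(P_E-\delta_jI)$ for almost every $E$ of each dimension.

Define $\Phi_j$ as in (6), using $K_j$, $\delta_j$ and $C_j$. Then $\Phi_j\to\Phi$ uniformly on the unit sphere, so almost surely their degrees agree for large $j$. It suffices to bound, uniformly for large $j$, the probability that

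$$z=s\,O^TC_jO\rho_j(z)\quad\text{for some }s\in(0,1]\text{ and }z\ne0. \tag{9}$$

Indeed, if (9) does not occur, then $\Phi_j$ is homotopic to the identity without zeros on the sphere.

We now drop the index $j$. The cone is $\kappa/2$-nonflat, and (7) holds up to an arbitrarily small error.

*The candidates.* Suppose that (9) holds and $\Pi(z)\in\operatorname{ri}F$. Put $E=OV_F$ and $\zeta=Oz$. Then $O\rho(z)=(P_E-\delta I)\zeta/w$, so $\zeta$ is a real eigenvector of $C(P_E-\delta I)$.

For almost every $E$ there are at most $2n$ unit real eigenvectors. An eigenvector lying in $E$ or in $E^\perp$ would be an eigenvector of $C$. This does not happen for almost every $E$ with $0<\dim E<n$. Hence the pairs

$$(\xi,\omega)=(P_E\zeta,\ P_E\zeta-\zeta)$$

define $2n$ rules, and $F$ is active for one of them.

Fix a small $\varepsilon>0$. Apply Lemma 7 to each rule and to suitable multiples of $C+C^T$, $C^TC$ and $CC^T$. Outside an event of probability $6ne^{-c'n}$, every active face of every rule has $\xi,\omega\ne0$ and

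$$|u^TCu|\le\varepsilon,\qquad \|Cu\|\le1-\theta,\qquad \|C^Tu\|\le1-\theta. \tag{10}$$

*The contradiction.* Rescale $\zeta$ so that $\xi=\alpha\sqrt\delta\,\hat\xi$ and $\omega=\beta\sqrt{1-\delta}\,\hat\omega$, with $\alpha,\beta>0$ and $\alpha+\beta=1$. Put

$$u'=\sqrt\delta\,\hat\xi-\sqrt{1-\delta}\,\hat\omega,\qquad \eta=w(\alpha-\beta).$$

The vectors $u,u'$ are orthonormal, and direct substitution gives

$$\zeta=\eta u+\big(\delta\alpha+(1-\delta)\beta\big)u',\qquad O\rho(z)=\big((1-\delta)\alpha+\delta\beta\big)u+\eta u' .$$

Take the inner product of $\zeta=sCO\rho(z)$ with $u$. By (10),

$$|\eta|\le\varepsilon+(1-\theta)|\eta| ,$$

so $|\eta|\le\varepsilon/\theta$. Thus $\alpha$ and $\beta$ both equal $\frac12+O(\varepsilon)$, with constants depending only on $\kappa$, $\theta$ and $L$. Using (10) again,

$$\tfrac12-O(\varepsilon)\le\|\zeta\|\le\|CO\rho(z)\|\le\tfrac12(1-\theta)+O(\varepsilon).$$

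This is impossible for small $\varepsilon$. So (9) has exponentially small probability, as required.

*Conclusion.* Suppose that $\Phi$ has degree $1$. For $f$ as in (i), the left side of (6) equals $\Phi(z)+o(\|z\|)$. It therefore has degree $1$ on large balls, and so it has a zero. This proves (i). Finally, Lemma 6 gives

$$\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le e^{-cn}.$$

After decreasing $c$, this proves (ii). □

For the converse, the matrix $I+T/\lambda$ may be singular, so we allow approximate inverses. A *$\theta$-certificate* for $T$ and $\delta$ is a pair $(\lambda,Y)$, with $\lambda>0$, such that

$$\operatorname{rank}\big((I+T/\lambda)Y-I\big)\le\theta n,\qquad \Big|\frac{\operatorname{tr}Y}{n}-(1-\delta)\Big|\le\theta,\qquad \frac{\|Y\|_F^2}{n}\le1-\delta+\theta. \tag{11}$$

**Theorem 9.** *For all $\kappa,\theta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $K$ be a $\kappa$-nonflat closed convex cone, and let $T$ be any real matrix without a $\theta$-certificate. Then, with probability at least $1-e^{-cn}$:*

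(i) *problem (1)–(2) has no solution;*

(ii) *if $T$ is invertible and not skew-symmetric, then for every $f$ as in Theorem 8(i), problem (1) for $f+\tau q$ has no solution when $\tau$ is large enough.*

**Proof:** Lemma 4 gives $\mathbb P(N(K)\ge1)\le\liminf_j\mathbb P(N(K_j)\ge1)$. After halving $\kappa$ and $\theta$, we may thus assume in (i) that $K$ is polyhedral. Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on $\theta$.

*A finite set of values of $\lambda$.* Given $p\ne0$, consider the $(n+1)$-dimensional spaces

$$\mathcal L_\lambda=\{(\lambda\xi,\ T\xi+ap):\ \xi\in\mathbb R^n,\ a\in\mathbb R\}.$$

Choose a basis $(\xi_i,\omega_i)$ of $\mathcal L_1$ that diagonalizes both quadratic forms $\|\xi\|^2$ and $\|\omega\|^2$. Then $\mathcal L_\lambda$ has the orthonormal basis

$$\big(\cos\vartheta_i\,\hat\xi_i,\ \sin\vartheta_i\,\hat\omega_i\big),\qquad \tan\vartheta_i=\frac{\|\omega_i\|}{\lambda\|\xi_i\|},$$

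where a component is zero if the corresponding vector is zero. These basis vectors move in mutually orthogonal planes.

Each $\vartheta_i$ is nonincreasing in $\lambda$, and $\sum_i\vartheta_i$ lies in $[0,(n+1)\pi/2]$. Divide this interval into pieces of length at most $\varepsilon$, and choose one $\lambda$ for each piece that is attained. We obtain a set $\Lambda=\Lambda(p)$ of $O(n/\varepsilon)$ values. Every unit vector of any $\mathcal L_\lambda$ is within $\varepsilon$ of a unit vector of some $\mathcal L_{\lambda'}$ with $\lambda'\in\Lambda$.

*The tests.* For $\lambda\in\Lambda$, put $A=I+T/\lambda$. Let $Y$ be the pseudoinverse of the matrix obtained from $A$ by replacing its singular values at most $\theta/2$ by zero. Let $d$ be the number of these singular values. Then

$$Q_1=I-AY,\qquad Q_2=I-YA$$

are orthogonal projections of rank $d$. Moreover, $\|Q_1A\|\le\theta/2$ and $\|Y\|\le2/\theta$.

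Apply Lemma 7 to the basic rule, for every $\lambda\in\Lambda$, with suitable multiples of the following matrices:

- $Q_1$, $Q_2$, $Y^TY$ and $Y+Y^T$;
- the projections onto the spans of $Q_1p$, of $Yp$ and of $Y^TYp$.

Outside an event of exponentially small probability, every solution has $\xi,\omega\neq0$ and passes all these tests with error at most $\varepsilon^2$. In particular, for large $n$,

$$|u^Tv|\le2\varepsilon\|v\|\qquad\text{for }v\in\{Q_1p,\ Yp,\ Y^TYp\}.$$

*A solution yields a certificate.* Suppose that there is such a solution. The unit vector $(\sqrt{1-\delta}\,\hat\xi,\sqrt\delta\,\hat\omega)$ lies in $\mathcal L_\lambda$ for $\lambda=\sqrt{(1-\delta)/\delta}\,\|\omega\|/\|\xi\|$. Choose a unit vector $(\xi',\omega')$ within $\varepsilon$ of it in some $\mathcal L_{\lambda'}$, $\lambda'\in\Lambda$. We use the matrices belonging to $\lambda'$.

With $\tilde u=\xi'+\omega'$ and some $a\in\mathbb R$, we have

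$$A\xi'=\tilde u-ap,\qquad \tilde u=u+O(\varepsilon),$$

$$\|\xi'\|^2=1-\delta+O(\varepsilon),\qquad \tilde u^T\xi'=1-\delta+O(\varepsilon).$$

First, $\|Q_1\tilde u-aQ_1p\|\le\theta/2$. The component of $Q_1\tilde u$ along $Q_1p$ is $O(\varepsilon)$, and $\|Q_1\tilde u\|^2=d/n+O(\varepsilon)$. Hence

$$d/n\le\theta^2/4+O(\varepsilon). \tag{12}$$

Second, $(I-Q_2)\xi'=Y\tilde u-aYp$. This shows that $|a|\,\|Yp\|=O(1)$. Therefore

$$1-\delta+O(\varepsilon)=\|\xi'\|^2\ge\|Y\tilde u\|^2-2a\,\tilde u^TY^TYp=\frac{\|Y\|_F^2}{n}+O(\varepsilon). \tag{13}$$

Third, the same identity gives

$$1-\delta+O(\varepsilon)=\tilde u^T\xi'=\frac{\operatorname{tr}Y}{n}+(Q_2\tilde u)^T\xi'+O(\varepsilon), \tag{14}$$

where $\|Q_2\tilde u\|^2=d/n+O(\varepsilon)\le\theta^2/4+O(\varepsilon)$.

For small $\varepsilon$, (12)–(14) show that $(\lambda',Y)$ is a $\theta$-certificate. This contradiction proves (i).

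For (ii), let $H_0$ be the normal map of $x\mapsto Mx$. By Lemma 3, almost surely $\|H_0(z)\|\ge c_0\|z\|$ for some $c_0>0$ and all $z$. Suppose that $z_\tau$ gives a solution for $f+\tau q$ along a sequence $\tau\to\infty$. Then

$$H_0(z_\tau)+\tau q=o(\|z_\tau\|)+O(1).$$

So $z_\tau/\tau$ is bounded, and any limit point gives a solution of (1)–(2). This contradicts (i). □

When the resolvents are bounded, the two theorems leave open only the case of equality in (3).

**Corollary 10.** *Let $K_n\subset\mathbb R^n$ be $\kappa$-nonflat, with $\delta_n\to\delta$. Suppose that $\|T_n\|$ and $\sup_{\lambda\ge0}\|(T_n+\lambda I)^{-1}\|$ are bounded. Put $R_\lambda=(I+T_n/\lambda)^{-1}$, and suppose that the limits*

$$r_1(\lambda)=\lim\tfrac1n\operatorname{tr}R_\lambda,\qquad r_2(\lambda)=\lim\tfrac1n\|R_\lambda\|_F^2$$

*exist for all $\lambda>0$.*

(i) *If $r_2<r_1$ at some root of $r_1(\lambda)=1-\delta$, then (1)–(2) has exactly one solution with probability tending to one.*

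(ii) *If $r_2>r_1$ at every root, then (1)–(2) has no solution with probability tending to one.*

**Proof:** The matrices $R_\lambda$ are uniformly bounded, and $dR_\lambda/d\log\lambda=R_\lambda-R_\lambda^2$. So they are equicontinuous in $\log\lambda$, and

$$\frac{d\operatorname{tr}R_\lambda}{d\log\lambda}\ge\operatorname{tr}R_\lambda-\|R_\lambda\|_F^2. \tag{15}$$

In case (i), the right side is at least a positive constant times $n$ near the root. A change of $\lambda$ by $o(1)$ therefore gives $\operatorname{tr}R_\lambda=(1-\delta_n)n$ exactly. Thus (A) holds for large $n$, and Theorem 8 applies.

In case (ii), Theorem 9 applies unless a subsequence has $o(1)$-certificates $(\lambda_n,Y_n)$. For such certificates, $Y_n-R_{\lambda_n}$ has rank $o(n)$ and Frobenius norm $O(\sqrt n)$. Hence its trace is $o(n)$. Also $\|R_{\lambda_n}\|_F^2\le\|Y_n\|_F^2+o(n)$, since the two matrices agree on a subspace of codimension $o(n)$.

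Uniformly in $n$, we have $R_\lambda\to0$ as $\lambda\to0$ and $R_\lambda\to I$ as $\lambda\to\infty$. So $\lambda_n$ has a limit point in $(0,\infty)$. At that point $r_2\le r_1=1-\delta$, a contradiction. □

## 6 A modified Newton method

In the Newton equation for (5), we replace the derivative of $\Pi$ by its average eigenvalue $\delta$. The resulting matrix is the same at every step.

**Algorithm 11.** (A Newton method with a frozen matrix)

**Step 0.** *Choose $\lambda$ as in* (A) *and a tolerance $\varepsilon>0$. Put $t=\delta\lambda/(1-\delta)$, and factor $B=I+M/\lambda$. Set $z^0=0$ and $k=0$.*

**Step 1.** *If $\|B^{-1}H(z^k)\|\le\varepsilon\|B^{-1}q\|$, return $(x(z^k),y(z^k))$.*

**Step 2.** *Solve $H(z^k)+(1-\delta)B\,\Delta z^k=0$.*

**Step 3.** *Set $z^{k+1}=z^k+\Delta z^k$, increase $k$ by one, and go to Step 1.*

**Remark 12.** Every pair $(x(z^k),y(z^k))$ lies in $K\times K^*$ and is exactly complementary. For $\delta=\frac12$, the iteration is Peaceman–Rachford splitting [12], applied here without monotonicity. Its analysis uses the trace-free updates of orthogonal and vector approximate message passing [14, 19] and the conditioning method of [5].

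There is also a link with the smoothing function $\phi$ of [13]. Its zero set is

$$\phi(\mu,a,b)=0\iff a+b=\sqrt{(a-b)^2\cos^22\mu+4\mu^2}.$$

On the orthant, the homogeneous part of this equation gives the homotopy (9) with $s=\cos2\mu$. At $\mu=\pi/4$, linearizing it with $(a,b)=(\lambda x_i,y_i)$ and $y=Mx+q$ gives a multiple of the matrix $B$.

**Theorem 13.** *For all $\kappa,\theta,L>0$ and $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $K$ be $\kappa$-nonflat, and let $T$ satisfy* (A). *With probability at least $1-e^{-cn}$, Algorithm 11 applied to (1)–(2) stops after at most $\lceil\theta^{-1}\log(2/\varepsilon)\rceil$ steps.*

**Proof:** Let $k$ be the stated bound, put $\ell=k+1$, and ignore the stopping test. Condition on $p$. By homogeneity, we may assume that $\|b\|=1$. By (6), the iteration is

$$Oz^{j+1}=CO\rho(z^j)+b,$$

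and the stopping test is $\|z^{j+1}-z^j\|\le\varepsilon$. The first $\ell$ iterates are bounded by a constant independent of $n$.

We reveal $O$ along orthonormal vectors $e_1,\dots,e_{2\ell}$ and their images $e_i'=Oe_i$. For $j=1,\dots,\ell$, we proceed in two stages.

First, $Oz^j$ is already known. Choose $e'_{2j-1}$ orthogonal to the previous $e_i'$, with $Oz^j\in\operatorname{span}(e_1',\dots,e'_{2j-1})$. Given the past, $e_{2j-1}$ is uniform on the unit sphere orthogonal to the previous $e_i$. We realize it as the normalized projection of a new standard Gaussian vector $g_j$.

Now $z^j$ is known. Choose $e_{2j}$ orthogonal to the previous $e_i$, with $\rho(z^j)\in\operatorname{span}(e_1,\dots,e_{2j})$. In the same way, realize $e_{2j}'$ as the normalized projection of a new standard Gaussian vector $h_j$.

Each projection removes at most $2\ell$ dimensions. Hence w.o.p.

$$e_{2j-1}=g_j/\sqrt n+o(1),\qquad e_{2j}'=h_j/\sqrt n+o(1).$$

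Let $\mathcal G$ be the span of the $g_j$, and let $\mathcal H$ be the span of the $h_j$. Lemma 2 applies to $\mathcal G$. By (7) and concentration, w.o.p. and uniformly over $v,v'$ in the unit ball of $\mathcal H$,

$$\langle Cv,v'\rangle=o(1),\qquad \langle b,v'\rangle=o(1),\qquad \|Cv\|\le(1-2\theta)\|v\|+o(1). \tag{16}$$

We claim that each $z^j$ is within $o(1)$ of $\mathcal G$, and each $O\rho(z^j)$ is within $o(1)$ of $\mathcal H$. The first assertion holds for $z^1=\pm e_1$. Suppose that it holds for $z^j$.

By Lemma 2, the coefficients of $\rho(z^j)$ on the vectors $e_i$ with odd $i$ are $o(1)$. Thus $O\rho(z^j)$ is within $o(1)$ of $\mathcal H$. By (16), the coefficients of $Oz^{j+1}$ on the vectors $e_i'$ with even $i$ are then $o(1)$. Thus $z^{j+1}$ is within $o(1)$ of $\mathcal G$. This proves the claim.

Combining the claim with (16) and Lemma 2, we obtain

$$\|z^{j+1}-z^j\|\le(1-2\theta)\|\rho(z^j)-\rho(z^{j-1})\|+o(1)\le(1-2\theta)\|z^j-z^{j-1}\|+o(1).$$

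Since $\|z^1-z^0\|=1$, it follows that $\|z^{k+1}-z^k\|\le\varepsilon/2+o(1)$ w.o.p. □

## 7 Explicit thresholds

Let $W_n$ be positive semidefinite matrices with bounded norms, whose eigenvalue distributions converge to a law $\nu$. They may be random, provided these properties hold almost surely and they are independent of the other data. Let $G$ have independent $N(0,1/n)$ entries, and consider

$$M=O^TW_nO+\sigma G,\qquad \sigma>0. \tag{17}$$

Put $m_i(\lambda)=\int(x+\lambda)^{-i}\,d\nu(x)$ for $i=1,2$.

**Theorem 14.** *Let $K_n$ be $\kappa$-nonflat, with $\delta_n\to\delta$ and $\nu(\{0\})<1-\delta$. Let $\lambda_*>0$ be the unique root of $\lambda m_1(\lambda)=1-\delta$, and define $\sigma_c>0$ by*

$$\sigma_c^2=\frac1{m_2(\lambda_*)}-\frac{\lambda_*^2}{1-\delta}.$$

*For the matrix (17), the conclusions of Theorems 8 and 13 hold with probability tending to one if $\sigma<\sigma_c$. The conclusions of Theorem 9 hold with probability tending to one if $\sigma>\sigma_c$.*

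**Proof:** The function $\lambda m_1(\lambda)$ increases strictly from $\nu(\{0\})$ to $1$, and $\lambda^2m_2<\lambda m_1$. So $\lambda_*$ and $\sigma_c$ are well defined. The matrix (17) has the law of $O^TTO$ with $T=W_n+\sigma G$. Almost surely, $T$ is invertible and not skew-symmetric.

*Singular values.* Fix $\lambda\ge0$. By the theorem of Dozier and Silverstein [8], the singular values of $T+\lambda I$ have a limiting law. For $\eta>0$, the limit

$$\gamma(\eta)=\lim\tfrac1n\operatorname{tr}\big((T+\lambda I)^T(T+\lambda I)+\eta I\big)^{-1}$$

satisfies

$$\frac{\gamma}{1+\sigma^2\gamma}=\int\frac{d\nu(x)}{(x+\lambda)^2+\eta(1+\sigma^2\gamma)^2}. \tag{18}$$

In particular $\eta\sigma^2\gamma^2\le1$, so the limiting law has no atom at zero. If $\lambda>0$ and $\gamma(0+)<\infty$, then (18) gives

$$\sigma^2m_2<1,\qquad \gamma(0+)=\frac{m_2}{1-\sigma^2m_2}. \tag{19}$$

*The resolvent.* Suppose that $\lambda>0$ and $\sigma^2m_2(\lambda)<1$. Put $J=(W_n+\lambda I)^{-1}$, and let $a,a'$ be independent $N(0,I/n)$ vectors. Gordon's comparison theorem, in the form of [22, Theorem 3], gives for every real $s$

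$$\mathbb P\Big(\min_{\|v\|=1}\|(T+\lambda I)v\|<s\Big)\le2\,\mathbb P\Big(\min_{\|v\|=1}\big\{\|J^{-1}v+\sigma a\|+\sigma v^Ta'\big\}\le s\Big).$$

Put $y=J^{-1}v+\sigma a$, so that $v=Jy-\sigma Ja$. The norms $\|Ja\|$ and $\|Ja'\|$ tend to $\sqrt{m_2}$, and $a^TJa'\to0$. Hence, uniformly in $v$,

$$v^Ta'\ge-(\sqrt{m_2}+o(1))\|y\|-o(1),\qquad \|y\|\ge\lambda(1-\sigma\sqrt{m_2})-o(1).$$

It follows that $\|R_\lambda\|\le(1-\sigma\sqrt{m_2})^{-2}+o(1)$ in probability. Next, for every fixed $\ell$,

$$(T+\lambda I)^{-1}=\sum_{i<\ell}J(-\sigma GJ)^i+(T+\lambda I)^{-1}(-\sigma GJ)^\ell .$$

Wick's formula gives $\frac1n\operatorname{tr}J(GJ)^i\to0$ for $i\ge1$, and $\frac1n\|(GJ)^\ell\|_F^2\to m_2^\ell$. Letting $\ell\to\infty$ and using (19), we obtain

$$\tfrac1n\operatorname{tr}R_\lambda\to\lambda m_1,\qquad \tfrac1n\|R_\lambda\|_F^2\to\frac{\lambda^2m_2}{1-\sigma^2m_2}. \tag{20}$$

After passing to subsequences, we may assume that these statements hold almost surely for all rational $\lambda$ in their ranges. They then hold for all such $\lambda$ by continuity.

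*The case $\sigma<\sigma_c$.* Here $\sigma^2m_2(\lambda_*)<1$. At $\lambda_*$, the first limit in (20) is $1-\delta$ and the second is smaller. By (15), a change of $\lambda$ by $o(1)$ gives (A) with fixed $\theta$ and $L$. Theorems 8 and 13 apply conditionally on $T$.

*The case $\sigma>\sigma_c$.* By Theorem 9, it suffices to exclude $o(1)$-certificates $(\lambda_n,Y_n)$ along a subsequence. We may assume that $\lambda_n\to\lambda\in[0,\infty]$. Put $A_n=I+T/\lambda_n$. Then $A_nY_n$ is the identity on a subspace of codimension $d=o(n)$.

If $\lambda=\infty$, then $A_n\to I$ in norm, so $\frac1n\operatorname{tr}Y_n\to1$. This contradicts (11).

If $\lambda=0$, then all but $o(n)$ singular values of $A_n$ tend to infinity, because the limiting law for $T$ has no atom at zero. So all but $o(n)$ singular values of $Y_n$ tend to zero. Since $\|Y_n\|_F=O(\sqrt n)$, we get $\frac1n\operatorname{tr}Y_n\to0$. This also contradicts (11).

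Finally, let $0<\lambda<\infty$, and let $s_1\le\dots\le s_n$ be the singular values of $A_n$. By the minimax principle, the $i$-th largest singular value of $Y_n$ is at least $1/s_{i+d}$. Thus (11) gives $\lambda^2\gamma(\eta)\le1-\delta$ for every $\eta>0$. By (19),

$$\sigma^2m_2(\lambda)<1,\qquad \frac{\lambda^2m_2(\lambda)}{1-\sigma^2m_2(\lambda)}\le1-\delta. \tag{21}$$

So $R_{\lambda_n}$ is bounded. As in Corollary 10, $\operatorname{tr}(Y_n-R_{\lambda_n})=o(n)$. Now (20) forces $\lambda=\lambda_*$, and (21) becomes $\sigma\le\sigma_c$. This is a contradiction. □

Table 1 lists two cases. In the second, $A$ is an independent copy of $G$. Then $\nu$ is the Marchenko–Pastur law, for which $\lambda m_1^2+\lambda m_1=1$ and $m_2=-m_1'$.

**Table 1.** Thresholds given by Theorem 14

| $M$ | $\lambda_*$ | $\sigma_c^2$ | $\sigma_c$ for self-dual cones |
|---|---|---|---|
| $I+\sigma G$ | $(1-\delta)/\delta$ | $1/\delta$ | $\sqrt2$ |
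| $A^TA+\sigma G$ | $(1-\delta)^2/\delta$ | $(1-\delta)^3/\delta$ | $1/2$ |

**Remark 15.** Consider the test problems of [13], with Gaussian instead of uniform entries. After scaling, their matrix is $M=A^TA+\sigma_nG$ with $\sigma_n$ of order $n^{-1/2}$. Their nonlinear term is bounded, and its derivative tends to zero as all coordinates grow.

Let $v$ be a unit eigenvector for the least eigenvalue of $A^TA$. That eigenvalue is of order $n^{-2}$ in probability [9]. Given $A$, the vector $Mv$ is independent of the restriction of $M$ to $v^\perp$. Its law is within $o(1)$ of the law of $-Mv$ in total variation. Hence $\mathbb P(\det M<0)\to\frac12$, and on this event $f$ is not a $P_0$-function.

Nevertheless, $M$ differs from $A^TA$ by $o(1)$ in norm, so (A) holds with probability tending to one. Theorem 8(i) then shows that these nonlinear problems are solvable.

## 8 Conclusions

For randomly rotated problems over nonflat cones, solvability is governed by the trace condition (3). The cone enters this condition only through its statistical dimension. In particular, the orthant, second-order cones and the semidefinite cone have the same threshold. Under Condition (A), an invertible matrix gives a unique solution with high probability, and one matrix factorization suffices to reach any fixed residual accuracy.

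The results do not cover the critical case or matrix ensembles without orthogonal invariance. For nonlinear maps they concern only existence and nonexistence. Theorem 13 bounds the residual at a fixed accuracy as $n$ grows. It does not assert that the iterates converge for a fixed $n$.
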